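# Vanishing-Discount Q-learning for Continuous-State Average-Reward Markov Decision Processes without Ergodicity

Claude

*Autonomous unpublished manuscript*

***Abstract*— Yang, Hu, and Hu proved that online relative Q-learning converges on a continuous state space if the Bellman operator contracts in one step, some policy covers the state space, and the computed interpolants stay uniformly Lipschitz. We show that model-free learning from one trajectory needs none of these conditions. Assuming only a Lipschitz model and persistent exploration, we obtain almost sure uniform convergence, up to a constant, on the closed class that the trajectory enters. The optimality equation may have a continuum of essentially different solutions, and the limit is the vanishing-discount one. When the trajectory covers a d-dimensional state space evenly, a variance-reduced algorithm has the same limit and a Bellman residual of the optimal order $(\ln t/t)^{1/(d+2)}$. Its Q-function error has this order in every contractive model, and for almost every reward in the others. The exceptional case is real: there, no estimator can guarantee any rate.**

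***Index Terms*— Average reward; Markov processes; Nonparametric estimation; Q-learning**

## I. Introduction

The long-run average reward is the natural criterion for a Markov decision process (MDP) that operates indefinitely [1]. Its Bellman operator is in general only nonexpansive. Value iteration may then oscillate, and the average-reward optimality equation (AROE) may have solutions that do not differ by a constant. Both phenomena complicate learning.

For finite models, much is known. Relative value iteration Q-learning was analyzed in [2], and [3] proves its convergence to the solution set in weakly communicating models. Finite-time bounds are given in [4] under span contraction and in [5] without it. Variance reduction yields small Bellman residuals from a simulator [6] or from one trajectory [7]. Reference [8] shows that, in every finite weakly communicating model, the residual controls the distance to the solution set.

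For continuous states, Yang, Hu, and Hu [9, Theorem 1] prove that an online relative Q-learning algorithm converges in span with probability one (w.p.1). Besides Lipschitz data and persistent exploration, they make three substantial assumptions. Any two next-state distributions must overlap uniformly, some invariant law must dominate a multiple of volume, and the interpolants produced by the algorithm must share a Lipschitz constant. Their theorem gives no rate.

In this paper, we strengthen that theorem using two new online algorithms. Theorem 1 removes all three assumptions and puts no recurrence condition in their place. It covers periodic and multichain models and identifies the limit. Theorem 2 gives rates, still without contraction. In particular, the Q-function error is at most $t^{-1/(d+2)+o(1)}$ under the hypotheses of [9]. Theorem 3 gives matching lower bounds and shows that the Q-function error admits no rate in general.

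Both algorithms solve discounted problems whose discount rate vanishes slightly more slowly than the sampling error. Several ingredients have earlier sources. Increasing discount factors are used for finite models in [10]. Our proof that the discounted solutions converge adapts an argument from Hamilton–Jacobi theory [11], [12]. Recursive variance reduction comes from [13] and was applied to MDPs in [14], [6], [7]. Testing a fixed point through a directional derivative follows [15], and the genericity argument follows Mañé [16]. The main additional tool is a norm that measures errors after one transition. It allows the discount rate to lie below the optimal uniform error and still dominate the error that propagates through the iteration.

Other convergence results for continuous-state average-reward value functions rely on minorization or contraction. These include the batch methods of [17], [18] and the quantized Q-learning of [19], which needs less smoothness than we do but converges to the solution of a fixed finite approximation. Reference [20] treats weakly communicating models with function approximation and bounds the policy error. For discounted problems, nearest-neighbor Q-learning [21] was sharpened in [22] to the rate $t^{-1/(d+2)}\ln t$, with a constant that diverges as the discount factor tends to one; see also [23]. We know of no earlier result that learns a solution of the continuous-state AROE without an ergodicity assumption.

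Section II describes the model and the algorithms. Section III states and proves the convergence results. Section IV gives two examples that establish the lower bounds, and Section V concludes.

## II. Vanishing-Discount Q-learning for Continuous-State Average-Reward MDPs

### A. Preliminaries

Let $S\subset\mathbb R^d$ be compact, $A$ finite, and $Z=S\times A$. We observe one trajectory of pairs $z_t=(s_t,a_t)$ and rewards $r_t$. Let $\mathscr F_t=\sigma(z_0,r_0,\dots,r_{t-1},z_t)$. Given $\mathscr F_t$, the reward $r_t$ has mean $R(z_t)$ and $s_{t+1}$ has law $P(\cdot|z_t)$. Both $R$ and $P$ are unknown.

All functions below are bounded and Borel. Write $\operatorname{sp}f=\sup f-\inf f$, $Pf(z)=\int f(y)P(dy|z)$, and $\mathsf MX(s)=\max_aX(s,a)$. Define
$$T_\lambda X=R+(1-\lambda)P\mathsf MX,\qquad T=T_0 .$$
For $\lambda\in(0,1)$, let $Q_\lambda$ be the fixed point of $T_\lambda$, and let $V_\lambda=\mathsf MQ_\lambda$. The AROE is
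$$TQ=Q+J^*,\qquad J^*\in\mathbb R. \tag{1}$$

The *residual* of $X$ is $\operatorname{res}X=\operatorname{sp}(TX-X)$. Let $J^\pi(s)=\liminf_n n^{-1}\mathsf E^\pi_s\sum_{t<n}R(z_t)$. If $\pi$ is greedy for $X$, then
$$\inf(TX-X)\le J^\pi(s)\le\sup_{\pi'}J^{\pi'}(s)\le\sup(TX-X). \tag{2}$$
To see this, sum $R=(TX-X)+X-P\mathsf MX$ along a trajectory and use $\mathsf E[X(z_{t+1})|\mathscr F_t]\le P\mathsf MX(z_t)$, with equality under $\pi$. Thus $J^*$ in (1) is the optimal average reward, and a greedy policy loses at most $\operatorname{res}X$.

A nonempty closed set $F\subset S$ is *absorbing* if $P(F|z)=1$ for all $z\in F\times A$. A minimal absorbing set is a *class*.

### B. Algorithm Description

Let $B(x,\rho)$ be the open ball in $S$ with center $x\in S$ and radius $\rho$. An *$h$-net* of a subset of $S$ is a maximal collection of its points with mutual distances at least $h$. For $h\le1$ it has $O(h^{-d})$ points.

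Assigning each state to its nearest net point, with ties broken in a fixed order, divides $S$ into cells. The cell of $x$ contains $B(x,h/2)$. For a net of $S$ itself, cells have diameter at most $2h$. A *box* is a cell paired with an action.

The operation $\operatorname{Sweep}(n,y_t)$ follows the trajectory until every box has been visited $n$ times. It returns the function on $Z$ whose value on each box is the average of the target $y_t$ over the first $n$ visits. Successive sweeps use successive pieces of the trajectory. Similar sampling rules appear in [21], [7].

**Algorithm 1: Vanishing-discount Q-learning**

Round $n=2,3,\dots$ uses the transitions $2^n\le t<2^{n+1}$. Run the levels $k=2,\dots,n$ in parallel, with $\lambda=1/k$ and $h=1/k^2$.

1. In the first half of the round, build an $h$-net of the visited states by keeping each state that is at least $h$ from those already kept.
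2. In the second half, set $X_0=0$ and compute
$$X_{i+1}=\operatorname{Sweep}\big(n^6,\ r_t+(1-\lambda)\mathsf MX_i(s_{t+1})\big),\qquad 0\le i<k^2 .$$
3. Accept the level if its sweeps finish within the round and both states of every second-half transition lie within $2h$ of its net.

At the end of the round, output $X_{k^2}$ for the highest accepted level, if there is one.

The acceptance test matters because the region visited by the trajectory is unknown and may be discovered arbitrarily slowly. When all of $S$ is accessible, the nets can be fixed in advance and the samples used more efficiently.

**Algorithm 2: Variance-reduced version**

Fix a reference pair $z^\circ$ and set $Y_0=0$. In epoch $k=1,2,\dots$, put
$$w=\lceil\log_2(k+2)\rceil,\quad \ell=w2^k,\quad \lambda=1/\ell,\quad \gamma=1-\lambda,\quad h=\lambda/w,\quad I=w\ell .$$

1. On an $h$-net of $S$, set $X_0=Y_{k-1}$ and
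$$X_1=\operatorname{Sweep}\big(w^3\ell^2,\ r_t+\gamma\mathsf MX_0(s_{t+1})\big).$$
2. On the same net, for $1\le i<I$, set
$$X_{i+1}=X_i+\operatorname{Sweep}\big(w^3\ell,\ \gamma(\mathsf MX_i-\mathsf MX_{i-1})(s_{t+1})\big).$$
3. Set $Y_k=X_I-X_I(z^\circ)$. On a $2^{-k}$-net of $S$, output
$$\bar Q_k=\operatorname{Sweep}\big(k4^k,\ r_t+\mathsf MY_k(s_{t+1})\big).$$

For either algorithm, $\hat Q_t$ denotes the latest output after $t$ transitions, initially zero. Neither algorithm stores transitions, estimates $P$, or uses any constant from the assumptions below.

## III. Convergence Analysis

Let $K_\mu$ be the state transition kernel of a stationary policy $\mu$, and let $\bar K$ be that of the uniformly random policy. A set $U$ is *accessible* from $s$ if $\bar K^j(s,U)>0$ for some $j\ge1$. A set $W\subset Z$ is *$(m,p)$-recurrent* if
$$\frac1m\sum_{i=1}^m\mathsf P(z_{t+i}\in W\mid\mathscr F_t)\ge p\quad\text{w.p.1 for all }t.$$
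This inequality then also holds at finite stopping times. As in [9], mutually singular probability measures are at total variation distance 2. The letters $c,C$ denote positive deterministic constants that may change from line to line.

**Assumptions:**

**B1.** $|r_t|\le R_{\max}$, $|R|\le R_{\max}$, and each $R(\cdot,a)$ is $K_R$-Lipschitz.

**B2.** $\|P(\cdot|s,a)-P(\cdot|s',a)\|_{\mathsf{TV}}\le K_p|s-s'|$ for all $s,s',a$, where $K_p>0$.

**B3.** Given the past and the current state, each action has probability at least $\vartheta>0$.

These three are in force throughout. The next three are used only where stated.

**B4.** Every ball is accessible from every state.

**B5.** There are a stationary policy $\mu$, a probability measure $\nu$, and $\delta>0$ such that $n^{-1}\sum_{j<n}K_\mu^jf(s)\to\nu(f)$ for all $f,s$, and $\nu(B(x,\rho))\ge\delta\rho^d$ for all $x$ and $\rho\le1$.

**B6.** There are $m$ and $\kappa>0$ such that $B(x,\rho)\times\{a\}$ is $(m,\kappa\rho^d)$-recurrent for all $x,a$ and $\rho\le1$.

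Conditions B1–B3 are A1, A2(ii), and A5(iii) of [9]. They allow history-dependent learning policies, such as $\epsilon$-greedy ones. We do not assume condition A2(i) of [9], namely
$$\|P(\cdot|z)-P(\cdot|z')\|_{\mathsf{TV}}\le2\beta<2\quad\text{for all }z,z'. \tag{3}$$
Under (3), $T$ is a $\beta$-contraction in span. The solution of (1) is then unique up to a constant and has span at most $2R_{\max}/(1-\beta)$.

Condition (3) and A6 of [9] imply B5, which implies B4. Here we read A6 as it is used in that paper, for balls centered anywhere in $S$. Condition B6 holds, for example, if $S$ is a cube and some power of $\bar K$ has a density bounded away from zero.

We will repeatedly use the following consequence of B2:
$$|Pf(s,a)-Pf(s',a)|\le\tfrac12K_p\operatorname{sp}(f)\,|s-s'|. \tag{4}$$

Our first result requires no assumption on the chain structure.

**Theorem 1** Suppose B1–B3 hold. There are finitely many classes. For each class $F$ there is a constant $J_F^*$ such that
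$$Q_F^*=\lim_{\lambda\downarrow0}\,(Q_\lambda-J_F^*/\lambda) \tag{5}$$
exists uniformly on $F\times A$ and solves the AROE there. W.p.1, the trajectory enters some class $F$, remains in it, and Algorithm 1 satisfies
$$\operatorname{sp}\big((\hat Q_t-Q_F^*)|_{F\times A}\big)\to0 .$$
Under B4, and hence under the assumptions of [9], $F=S$.

The restriction to $F$ is unavoidable, since only finitely many transitions are observed elsewhere. By (2), the greedy policies are asymptotically optimal on $F$.

Under B4, write $Q^*=Q_S^*$, $V^*=\mathsf MQ^*$, and $A^*(s)=\arg\max_aQ^*(s,a)$. Call the model *regular* if every solution of
$$v(s)=\max_{a\in A^*(s)}Pv(s,a),\qquad s\in S, \tag{6}$$
is constant. Define
$$\varepsilon_t=\Big(\frac{\ln t}{\kappa t}\Big)^{1/(d+2)},\qquad \Lambda=2K_R+K_p\operatorname{sp}V^*+\sqrt d\,(2R_{\max}+\operatorname{sp}V^*).$$

**Theorem 2** Suppose B1–B4 hold. W.p.1, Algorithm 2 has the following properties.

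(a) $\operatorname{sp}(\hat Q_t-Q^*)\to0$.

(b) Under B6, $\limsup_t\operatorname{res}(\hat Q_t)/\varepsilon_t\le16\Lambda$.

(c) Under B6, if the model is regular, then $\limsup_t\operatorname{sp}(\hat Q_t-Q^*)/\varepsilon_t\le8\Lambda$.

(d) Under B5, $\operatorname{res}\hat Q_t=O(t^{-1/(d+2)+\eta})$ for every $\eta>0$. If the model is regular, the same bound holds for $\operatorname{sp}(\hat Q_t-Q^*)$.

Regularity is much weaker than (3), as the next result shows.

**Proposition 1** Suppose B4 holds.

(i) The model is regular unless some policy greedy for $Q^*$ has two disjoint nonempty sets of states, neither of which it can leave. In particular, (3) implies regularity.

(ii) Let $\phi_1,\phi_2,\dots$ have dense linear span in $C(Z)$, with summable sup norms and Lipschitz constants. If the $\theta_j$ are independent and uniform on $[-1,1]$, then the model with reward $R+\sum_j\theta_j\phi_j$ is regular w.p.1.

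The proofs use seven lemmas. The first describes the chain structure that B2 forces.

**Lemma 1** (i) If $U$ is accessible from every state, then $U\times\{a\}$ is $(m,p)$-recurrent for some $m$ and $p>0$ that depend on the learning policy only through $\vartheta$. Under B4, one pair $(m,p)$ serves all balls of a given radius.

(ii) There are finitely many classes, the model restricted to each satisfies B4, and the trajectory enters one of them w.p.1.

*Proof:* (i) By B3, for every stationary policy $\mu$,
$$\mathsf P(z_{t+1+j}\in U\times\{a\}\mid\mathscr F_t)\ge\vartheta^{j+1}\int K_\mu^j(y,U)P(dy|z_t). \tag{7}$$
The functions $\bar K^j(\cdot,U)$, $j\ge1$, are continuous by (4). Compactness gives $m$ and $c$ with $\sum_{j=1}^{m-1}\bar K^j(\cdot,U)\ge c$. Take $p=c\vartheta^m/m$. For the second assertion, note that every ball of radius $\rho$ contains one of finitely many fixed balls of radius $\rho/2$.

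(ii) A nonempty closed set is absorbing exactly when it contains the support of $\bar K(s,\cdot)$ for each of its points $s$. Nonempty intersections of absorbing sets are therefore absorbing. By compactness and Zorn's lemma, every absorbing set contains a class. Distinct classes are disjoint, so B2 puts them at distance at least $2/K_p$. Hence there are finitely many.

Let $F_s$ be the support of $\sum_{j\ge1}2^{-j}\bar K^j(s,\cdot)$. The set $\{y:\bar K(y,F_s)=1\}$ is closed and has full mass under this measure. It therefore contains $F_s$, so $F_s$ is absorbing. Every open set meeting $F_s$ is accessible from $s$. If $s$ lies in a class $F$, minimality gives $F_s=F$, which is B4 on $F$.

Let $U$ be the union of the classes. The open set $\{\bar K(\cdot,U)>0\}$ contains $U$, so it meets every $F_s$. Thus $U$ is accessible from every state. By (i), it is hit with conditional probability at least $p$ in every $m$ steps. ∎

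Recurrence controls the duration of a sweep.

**Lemma 2** Suppose each of $N$ boxes contains an $(m,p)$-recurrent set. A sweep of size $n$ ends w.p.1, and it uses more than $m+1+4n/p$ transitions with probability at most $Ne^{-n/m}$.

*Proof:* Fix a box and divide the time after the first transition into blocks of length $m$. The fraction $u_j$ of block $j$ spent in the box lies in $[0,1]$ and has conditional mean at least $p$. Since $e^{-u}\le1-u/2$ on $[0,1]$, the conditional mean of $e^{-u_j}$ is at most $e^{-p/2}$. Therefore
$$\mathsf P\Big(\sum_{j\le L}u_j<n/m\Big)\le e^{n/m-Lp/2}.$$
Let $L\to\infty$ for the first claim. For the second, take $L=\lceil4n/(mp)\rceil$ and sum over the boxes. ∎

Next we construct the limit in (5). A probability measure $\nu$ on $Z$ is *stationary* if $\nu(Pf)=\nu(f)$ for every continuous function $f$ of the state. It is *optimal* if in addition $\nu(R)=J^*$.

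**Lemma 3** Under B4, the functions $Q_\lambda$ have uniformly bounded spans and Lipschitz constants. Moreover, (1) is solvable, and $Q_\lambda-J^*/\lambda$ converges uniformly to a solution.

*Proof:* Let $H=\operatorname{sp}V_\lambda$. By (4), $Q_\lambda$ and $V_\lambda$ are $(K_R+K_pH/2)$-Lipschitz. On the ball of radius $1/K_p$ around a maximizer of $V_\lambda$, we thus have
$$V_\lambda\ge\max V_\lambda-K_R/K_p-H/2 .$$
By Lemma 1(i), the uniformly random policy hits this ball in expected time at most some $D$, independent of $\lambda$ and the initial state.

Since $\lambda|V_\lambda|\le R_{\max}$, we have $V_\lambda(s)\ge PV_\lambda(s,a)-2R_{\max}$ for every $a$. Optional stopping, started from a minimizer of $V_\lambda$, gives
$$H\le K_R/K_p+H/2+2R_{\max}D .$$
This proves the uniform bounds.

By the Arzelà–Ascoli theorem, $(Q_\lambda-Q_\lambda(z^\circ),\lambda Q_\lambda(z^\circ))$ has a limit point $(Q,J^*)$ as $\lambda\downarrow0$, and it solves (1). The $(1-\lambda)$-contraction $T_\lambda$ moves $Q+J^*/\lambda$ by at most $\lambda\|Q\|_\infty$. Hence $U_\lambda=Q_\lambda-J^*/\lambda$ is uniformly bounded. With $v_\lambda=\mathsf MU_\lambda$,
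$$U_\lambda=R-J^*+(1-\lambda)Pv_\lambda. \tag{8}$$
The family $\{U_\lambda\}$ is relatively compact and its limit points solve (1). By (8), it remains to show that any two limit points $v,v'$ of $v_\lambda$ coincide.

For an optimal $\nu$, (8) gives $\nu(v_\lambda)\ge\nu(U_\lambda)=(1-\lambda)\nu(v_\lambda)$. Thus $\nu(v_\lambda)\ge0$, and so $\nu(v')\ge0$.

Fix $s$, run a policy greedy for $Q_\lambda$ from $s$, and put $\nu_\lambda=\lambda\sum_t(1-\lambda)^t\operatorname{Law}(z_t)$. Then
$$\lambda v_\lambda(s)=\nu_\lambda(R)-J^*,\qquad \nu_\lambda(f)=\lambda f(s)+(1-\lambda)\nu_\lambda(Pf).$$
Every weak limit point of $\nu_\lambda$ is therefore optimal. Since $R-J^*\le v'-Pv'$, the two identities also give
$$v_\lambda(s)\le v'(s)-\nu_\lambda(Pv').$$
Pass to a subsequence along which $v_\lambda\to v$ and $\nu_\lambda\to\nu$. We obtain $v(s)\le v'(s)-\nu(v')\le v'(s)$. By symmetry, $v=v'$. ∎

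Regularity is exactly the condition under which the residual controls the distance to $Q^*$ locally.

**Lemma 4** Under B4, the model is regular if and only if there is $\Gamma<\infty$ such that $\operatorname{sp}(X-Q^*)\le\Gamma\operatorname{res}X$ whenever $\operatorname{sp}(X-Q^*)$ is sufficiently small.

*Proof:* Suppose the bound fails. After adding constants, there are $X_n=Q^*+\tau_nu_n$ with $\tau_n\downarrow0$, $\inf u_n=0$, $\sup u_n=1$, and $\operatorname{res}X_n=o(\tau_n)$. The functions $v_n=(\mathsf MX_n-V^*)/\tau_n$ take values in $[0,1]$, and
$$TX_n-X_n=J^*+\tau_n(Pv_n-u_n). \tag{9}$$
Thus $\operatorname{sp}(Pv_n-u_n)\to0$. By (4), along a subsequence, $u_n\to u$ and $Pv_n\to u+g$ uniformly, where $\operatorname{sp}u=1$ and $g$ is a constant.

As $A$ is finite, $v_n(s)\to v(s):=\max_{a\in A^*(s)}u(s,a)$ for every $s$. Dominated convergence gives $Pv=u+g$, so $\max_{A^*(s)}Pv(s,\cdot)=v(s)+g$. Taking suprema gives $g\le0$, and taking infima gives $g\ge0$. Hence $v$ solves (6). It is not constant, because $\operatorname{sp}Pv=1$.

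Conversely, let $v$ be a nonconstant solution of (6). Then $u=Pv$ is nonconstant. For $X_n=Q^*+u/n$, the corresponding $v_n$ converge boundedly and pointwise to $v$. By (4), $Pv_n\to u$ uniformly. Now (9) gives $\operatorname{res}X_n=o(1/n)$, so the bound fails. ∎

Assumption B5 concerns a policy that the learner imitates for $j$ steps with probability possibly as small as $\vartheta^j$. The next lemma shows that this costs an arbitrarily small power of the radius.

**Lemma 5** Under B5, for each $\eta>0$ there are $c,C$ such that every $B(x,\rho)\times\{a\}$ with $\rho\le1/2$ is $(m,c\rho^{d+\eta})$-recurrent, with $m=m(\rho)\le C\ln(1/\rho)$.

*Proof:* By (4), $K=K_\mu$ is a compact operator on bounded complex Borel functions. Let $\Pi f=\nu(f)\mathbf 1$ and $N=K-\Pi$. Assumption B5 gives $K\Pi=\Pi K=\Pi$, so $K^j=\Pi+N^j$ for $j\ge1$. If $Nf=f$, then $\Pi f=0$ and $Kf=f$, and B5 forces $f=0$. Thus 1 is not an eigenvalue of $N$.

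Fix $\epsilon\in(0,1)$. By the Riesz–Schauder theorem, the space is a direct sum of two closed $N$-invariant subspaces. The first is finite-dimensional, and $N$ has spectral radius below $\epsilon$ on the second. Let $D$ be the characteristic polynomial of $N$ on the first, scaled so that $D(1)=1$. Then
$$K^jD(K)=\Pi+N^jD(N),\qquad\|N^jD(N)\|\le C\epsilon^j .$$
Applying this to the indicator of $B=B(x,\rho)$ gives
$$\sum_{i=0}^{\deg D}K^{j+i}(s,B)\ge c\,(\delta\rho^d-C\epsilon^j)\quad\text{for all }s.$$
Take the least $j\ge1$ with $C\epsilon^j\le\delta\rho^d/2$, and put $m=j+\deg D+1$. By (7), we may take $p=c\vartheta^m\rho^d/m$. Since $\vartheta^m\ge c\rho^{d\ln\vartheta/\ln\epsilon}$, a sufficiently small $\epsilon$ proves the claim. ∎

We turn to sampling errors. We use the maximal Azuma–Hoeffding inequality in the following form. Suppose martingale differences $D_t$, starting at a stopping time, lie in predictable intervals of lengths $c_t$. If $\sum c_t^2\le\sigma^2$ with $\sigma$ known at the start, then
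$$\mathsf P\Big(\sup_n\Big|\sum_{t\le n}D_t\Big|>x\sigma\Big)\le2e^{-2x^2}. \tag{10}$$

For functions on $Z$, define
$$\|f\|_k=\max\big\{\|P\mathsf M|f|\|_\infty,\ \|f\|_\infty/k\big\},\qquad[f]_k=2\inf_{g\in\mathbb R}\|f-g\|_k .$$
The seminorm $[f]_k$ is nonincreasing in $k$. Since $|\mathsf MX-\mathsf MX'-g|\le\mathsf M|X-X'-g|$, we have
$$[f]_k\le\operatorname{sp}f\le k[f]_k,\qquad\operatorname{sp}(T_\lambda X-T_\lambda X')\le(1-\lambda)[X-X']_k. \tag{11}$$

Each sweep of Algorithm 2 has a target $\iota r_t+f(s_{t+1})$ with $\iota\in\{0,1\}$. Its *error* is its output minus $\iota R+Pf$. The next lemma shows that noise costs a factor $\sqrt k$ in sup norm, but only $\sqrt w\asymp\sqrt{\ln k}$ in the new seminorm.

**Lemma 6** Suppose B4 holds. Consider consecutive sweeps of epoch $k$ on one $h'$-net, with sizes $n_j$ and targets given by $(\iota_j,f_j)$. Suppose that bounds $b_j\ge\operatorname{sp}f_j$ are known when the first of them starts. Put
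$$\mathsf b=h'\sum_j(2\iota_jK_R+K_pb_j),\qquad\sigma^2=\sum_j\frac{(2\iota_jR_{\max}+b_j)^2}{n_j}.$$
Outside an event of probability $O(k^{-2})$, every partial sum $E$ of their errors satisfies
$$\|E\|_\infty\le\mathsf b+\sigma\sqrt{dk},\qquad[E]_k\le2\mathsf b+C\sigma\sqrt w .$$

*Proof:* Split each target into its conditional mean and a martingale difference. Cells have diameter at most $2h'$, so by (4) the conditional means contribute at most $\mathsf b$ to $|E|$. If $\sigma=0$, there is no other contribution, and we set $\zeta=0$.

Otherwise, let $\sigma\zeta(z)$ be the largest absolute partial sum of the weighted martingale differences in the box of $z$. Sweep $j$ contributes exactly $n_j$ terms, each with weight $1/n_j$. Hence $|E|\le\mathsf b+\sigma\zeta$, and (10) gives $\mathsf P(\zeta(z)>x)\le2e^{-2x^2}$. There are at most $C(w^22^k)^d$ boxes, so $\|\zeta\|_\infty\le\sqrt{dk}$ except with probability $O(k^{-2})$.

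Integrating the tail bound gives $\mathsf Ee^{\zeta(z)^2}\le3$. By Jensen's inequality, for every fixed $z$,
$$\mathsf E\exp\big((P\mathsf M\zeta(z))^2\big)\le\int\sum_a\mathsf Ee^{\zeta(y,a)^2}P(dy|z)\le3|A| .$$
Apply Markov's inequality at the $O(k^d)$ pairs whose state lies in a fixed $(1/k)$-net of $S$. Except with probability $O(k^{-2})$, we have $P\mathsf M\zeta\le\sqrt{(d+2)\ln k}$ at all of them. By (4), passing to an arbitrary pair adds at most $K_p\|\zeta\|_\infty/(2k)$. Thus $\|\zeta\|_k\le C\sqrt w$. ∎

The last lemma shows that the inner iteration tracks $Q^*$ with a very small residual.

**Lemma 7** Under B4, w.p.1, $\operatorname{sp}(Y_k-Q^*)\to0$ and $\operatorname{res}(TY_k)=o(2^{-k})$.

*Proof:* We attach the subscript $k$ to the parameters of epoch $k$ when needed. Define
$$G_k=1+\operatorname{sp}Y_k+\ell_k[TY_k-Y_k]_k .$$
Fix a large $k$ and write $G=G_{k-1}$. Let $e_i$ be the error of the sweep that produces $X_{i+1}$, and let $\Delta_i=\operatorname{sp}(X_{i+1}-X_i)$. Telescoping gives
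$$X_{i+1}=T_\lambda X_i+E_i,\qquad E_i=e_0+\dots+e_i .$$
An average lies within the range of its terms, so $\Delta_i\le\gamma\Delta_{i-1}$ for $i\ge1$ on every sample path.

We apply Lemma 6 three times. By the Borel–Cantelli lemma, its conclusions hold for all large $k$ w.p.1.

*Sweep 0.* Take $b_0=G$. Then $\mathsf b\le CG\lambda/w$ and $\sigma\le CG\lambda w^{-3/2}$, so $[e_0]_k\le CG\lambda/w$. Since $\lambda_{k-1}\le4\lambda$,
$$[X_1-X_0]_k\le[TX_0-X_0]_{k-1}+\lambda\operatorname{sp}X_0+[e_0]_k\le CG\lambda .$$
By (11), $\Delta_0\le CkG\lambda$.

*Sweep 1.* Take $b_1=\Delta_0$. Since $wk^{3/2}\sqrt\lambda$ is bounded in $k$,
$$\|e_1\|_\infty\le C\Delta_0\big(h+\sqrt{k\lambda}\big)\le CG\lambda/w .$$
From $X_2-X_1=T_\lambda X_1-T_\lambda X_0+e_1$ and (11), we obtain $\Delta_1\le CG\lambda$.

*Sweeps $2,\dots,I-1$.* Take $b_j=\gamma^{j-2}\Delta_1$. Then $\sum b_j\le\ell\Delta_1$ and $\sum b_j^2\le\ell\Delta_1^2$. Again $\mathsf b\le CG\lambda/w$ and $\sigma\le CG\lambda w^{-3/2}$.

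Adding the three bounds yields
$$\max_i[E_i]_k\le CG\lambda/w. \tag{12}$$
By (11), $[X_{i+1}-Q_\lambda]_k\le\gamma[X_i-Q_\lambda]_k+CG\lambda/w$. Let $H_0=\sup_\lambda\operatorname{sp}Q_\lambda$, which is finite by Lemma 3. The initial distance is at most $G+H_0$, and $\gamma^{I-2}\le4e^{-w}\le C/w$. Hence $[X_{I-1}-Q_\lambda]_k\le CG/w$. As $k\lambda\le1$, one more step gives
$$\operatorname{sp}(Y_k-Q_\lambda)\le[X_{I-1}-Q_\lambda]_k+k[E_{I-1}]_k\le CG/w. \tag{13}$$

For the residual, write
$$TX_I-X_I=\lambda P\mathsf MX_I+(T_\lambda X_I-T_\lambda X_{I-1})-E_{I-1}.$$
The middle term has span at most $\Delta_{I-1}\le\gamma^{I-2}\Delta_1\le CG\lambda/w$. With (12), this shows that
$$\ell\,[TY_k-Y_k]_k\le\operatorname{sp}Y_k+CG/w .$$
Combining this with (13), for all large $k$,
$$G_k\le1+2H_0+CG_{k-1}/w_k .$$
Every $G_k$ is finite and $w_k\to\infty$, so the sequence $G_k$ is bounded w.p.1.

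The first claim now follows from (13) and Lemma 3. For the second, (11) gives $\operatorname{res}(TY_k)\le[TY_k-Y_k]_k\le G_k2^{-k}/w_k$. ∎

We can now prove the main results.

**Proof of Theorem 1** Lemma 1(ii), together with Lemma 3 applied to each class, gives the structural assertions. Under B4 no proper closed subset of $S$ is absorbing, so $F=S$.

Fix a class $F$ and an integer $n_0$, and condition on $s_{2^{n_0}}\in F$. Countably many such events cover almost every path. In rounds $n\ge n_0$, the state space is effectively $F$. Let $L$ be a common Lipschitz constant of the $Q_\lambda$ on $F$. For the analysis, let unfinished sweeps continue beyond their round.

*Each fixed level is eventually accepted.* Let $\rho_n$ be the largest distance from a point of $F$ to the states visited in the first half of round $n$. By Lemma 1(i), the probabilities of missing a fixed ball of $F$ in these half-rounds are summable. By compactness, $\rho_n\to0$ w.p.1.

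Every point of $F$ is within $\rho_n+k^{-2}$ of the level-$k$ net. For fixed $k$, the distance test is therefore eventually passed. By Lemmas 1(i) and 2, the sweeps of that level use at most $C_kn^6$ transitions, except with probability summable in $n$. Hence the highest accepted level $k_n$ tends to infinity w.p.1.

*Each accepted level is accurate.* The variables
$$r_t+(1-\lambda)V_\lambda(s_{t+1})-Q_\lambda(z_t)$$
are martingale differences. By Lemma 3, their ranges are bounded uniformly in $\lambda$. By (10), their average over the $n^6$ visits to a box exceeds $n^{-2}$ in absolute value with probability at most $2e^{-cn^2}$. Round $n$ has polynomially many levels, sweeps, and boxes. So w.p.1, for large $n$, all these averages are at most $n^{-2}$ in absolute value.

Consider an accepted level $k\le n$. Let $\delta_i$ be the maximum of $|X_i-Q_\lambda|$ over net points and actions. Both states of each transition used are within $2k^{-2}$ of their net points. Therefore
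$$\delta_{i+1}\le(1-1/k)\,\delta_i+4Lk^{-2}+n^{-2}.$$
Since $\delta_0\le kR_{\max}$, we get $\delta_{k^2}\le kR_{\max}e^{-k}+(4L+1)/k$. On all of $F\times A$,
$$|X_{k^2}-Q_{1/k}|\le\delta_{k^2}+L(\rho_n+k^{-2}).$$
For $k=k_n$ the right side tends to zero, and (5) completes the proof. ∎

**Proof of Theorem 2** By Lemma 7, $\operatorname{sp}\mathsf MY_k\to\operatorname{sp}V^*$. Apply Lemma 6 and the Borel–Cantelli lemma to the output sweeps. W.p.1,
$$\limsup_k2^k\|\bar Q_k-TY_k\|_\infty\le\Lambda. \tag{14}$$
Also $\operatorname{sp}(TY_k-Q^*)\le\operatorname{sp}(Y_k-Q^*)\to0$. Every epoch ends by Lemmas 1 and 2, so (a) follows.

Since $\operatorname{res}X\le\operatorname{res}X'+2\operatorname{sp}(X-X')$, Lemma 7 and (14) give
$$\limsup_k2^k\operatorname{res}\bar Q_k\le4\Lambda. \tag{15}$$
In a regular model, Lemmas 4 and 7 give $\operatorname{sp}(TY_k-Q^*)=o(2^{-k})$. Hence
$$\limsup_k2^k\operatorname{sp}(\bar Q_k-Q^*)\le2\Lambda. \tag{16}$$

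It remains to convert epochs into time. Assume B6 and apply Lemma 2, with $p=\kappa(h'/2)^d$ for an $h'$-net. Epoch $k$ has $2^{O(k)}$ sweeps and boxes, and every sweep has size at least $2^k$. The failure probabilities are therefore summable.

For large $k$, the output sweep uses at most $m+1+k2^{(k+1)(d+2)}/\kappa$ transitions. The sizes of the other sweeps sum to at most $2w^64^k$, so together they use at most
$$I(m+1)+Cw^{2d+6}2^{k(d+2)}=o\big(k2^{k(d+2)}\big).$$
Summing over epochs, if $k$ is the last epoch completed at a large time $t$, then
$$t\le2k\,2^{(k+2)(d+2)}/\kappa .$$
The function $t/\ln t$ is eventually increasing, and $(d+2)\ln2>2$. It follows that $\kappa t/\ln t\le2^{(k+2)(d+2)}$, that is, $2^{-k}\le4\varepsilon_t$. Now (15) and (16) give (b) and (c).

Under B5, use Lemma 5 instead. Here $m=O(k)$, so the failure probabilities remain summable. The same count gives $t=O(2^{k(d+2+2\eta)})$. As $\eta$ is arbitrary, (d) follows. ∎

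**Proof of Proposition 1** Suppose that $v$ is a nonconstant solution of (6). Put $v_+=\sup v$, $v_-=\inf v$, and $S_\pm=\{v=v_\pm\}$.

The set $Z^*=\{(s,a):a\in A^*(s)\}$ is compact. The function $Pv$ is continuous, takes values in $[v_-,v_+]$, and attains every value of $v$ on $Z^*$. Thus the sets $Z_\pm=\{z\in Z^*:Pv(z)=v_\pm\}$ are nonempty, compact, and disjoint. For $z\in Z_\pm$, necessarily $P(S_\pm|z)=1$.

Let $\pi$ select a maximizer in (6). It is greedy for $Q^*$, and $(s,\pi(s))\in Z_\pm$ for $s\in S_\pm$. It therefore leaves neither $S_+$ nor $S_-$. This is impossible under (3), and (i) is proved.

For (ii), every stationary $\nu$ satisfies $\nu(R)=J^*-\nu(V^*-Q^*)\le J^*$, with equality if $\nu(Z^*)=1$. Run $\pi$ from $S_+$ and from $S_-$, and take weak limit points of the time-averaged laws of $z_t$. These are stationary measures supported on $Z_+$ and $Z_-$. A nonregular model thus has two distinct optimal measures.

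Optimal measures always exist, by the proof of Lemma 3. Hence
$$J^*(\theta)=\max_{\nu\text{ stationary}}\nu\Big(R+\sum_j\theta_j\phi_j\Big).$$
This function is convex in each $\theta_j$, and $\nu(\phi_j)$ is a subgradient for every optimal $\nu$. By Fubini's theorem, all its partial derivatives exist w.p.1. All optimal measures then agree on every $\phi_j$, so they coincide. ∎

## IV. Two Illustrative Examples

Two examples show that the rate in Theorem 2 is optimal and that regularity cannot be omitted from part (c). In both, $S=[0,1]^d$, $s_0=0$, $x$ is the first coordinate of the state, and $U$ is the uniform law on $S$. An estimator is any measurable rule that produces $\hat Q_t$ from the first $t$ transitions.

**Theorem 3** (a) Let $\beta\in[1/2,1)$, $0<\alpha\le1-\beta$, and $0<\vartheta\le1/2$. There is a family of models satisfying (3) and B1–B6, with $R_{\max}=1$, $K_R=5/2$, $K_p=7$, and $\kappa=c_d\alpha\vartheta$, that has the following property. For every estimator, some member satisfies
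$$\mathsf P\Big(\limsup_t\frac{\operatorname{sp}(\hat Q_t-Q^*)}{\varepsilon_t}\ge\frac{c_d'}{1-\beta}\Big)\ge\frac12 .$$
The constants $c_d,c_d'>0$ depend only on $d$.

(b) There is a family satisfying B1–B6 with common constants, in which every AROE has a unique solution up to a constant, that has the following property. For every estimator and every positive sequence $\xi_t\to0$, some member satisfies
$$\mathsf P\Big(\limsup_t\operatorname{sp}(\hat Q_t-Q^*)/\xi_t=\infty\Big)\ge\frac12 .$$

In family (a), $\Lambda\le C_d/(1-\beta)$. Theorem 2(c) is therefore optimal in $t$, $\kappa$, and $1-\beta$ simultaneously. Since (3) implies $\operatorname{res}X\ge(1-\beta)\operatorname{sp}(X-Q^*)$, the order in $t$ of Theorem 2(b) is optimal as well.

*Proof of (a):* Let $q_0(x)$ equal $0$ on $[0,1/5]$, $1/2$ on $[2/5,3/5]$, and $1$ on $[4/5,1]$, with linear interpolation in between. Let $U_0$ and $U_1$ be uniform on $\{x\le1/5\}$ and $\{x\ge4/5\}$. Take $A=\{0,1\}$, with action 1 chosen independently with probability $\vartheta$.

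For a 1-Lipschitz function $g:S\to[0,1/4]$ supported in the slab $2/5\le x\le3/5$, set
$$q(s,a)=q_0(x)+ag(s),\qquad P=\alpha U+(1-\beta-\alpha)U_0+\beta\big((1-q)U_0+qU_1\big).$$
The reward is $q_0(x)$, without noise. The Lipschitz bounds and (3) are immediate, and the component $\alpha U$ gives B4–B6. Substitution in (1) shows that, up to a constant,
$$Q^*=q_0+\frac{\beta}{1-\beta}\,q .$$

For $j\ge4$, place disjoint cubes of side $2^{-j}$ in the slab. Divide the $j$th into $2^{jd}$ subcubes of side $4^{-j}$. Choose one subcube center $\theta_j$ uniformly, independently over $j$, and set
$$g(s)=\sum_{j\ge4}\big(4^{-j}/2-|s-\theta_j|\big)_+ .$$
Changing only $\theta_j$ changes $Q^*$ by $\beta4^{-j}/(1-\beta)$ in span.

Condition on the other centers, and compare the model with the one whose $j$th bump is deleted. A transition is affected only if it starts in the chosen subcube with action 1, which has probability at most $\alpha\vartheta4^{-jd}$. The Kullback–Leibler divergence of such a transition is at most that of $\mathrm{Ber}(1/2+g)$ from $\mathrm{Ber}(1/2)$, which is at most $4g^2\le16^{-j}$. Thus the first
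$$n_j=\big\lfloor j4^{j(d+2)}/(4\alpha\vartheta)\big\rfloor$$
transitions have total divergence at most $j/4$.

By Fano's inequality [24], any rule identifies $\theta_j$ with probability at most $(j/4+\ln2)/(jd\ln2)$. This is below $1/2$ for large $j$. Consequently, with probability at least $1/2$ over $\theta$ and the data,
$$\operatorname{sp}(\hat Q_{n_j}-Q^*)\ge\frac{\beta4^{-j}}{2(1-\beta)}\ge\frac{c_d'\,\varepsilon_{n_j}}{1-\beta}.$$
By the reverse Fatou lemma, this happens infinitely often with probability at least $1/2$. The same is then true for some fixed $\theta$. ∎

*Proof of (b):* We use a trading model. Let $q(x)$ equal 0 on $[0,1/3]$ and 1 on $[2/3,1]$, and be linear in between. Let $\phi(x)=\min\{x,2/3-x\}$. Take $0<b_0\le b_1<1/3$, and let $\nu_0,\nu_1$ be laws on $S$ whose first coordinates have supports $[0,b_0]$ and $[2/3+b_1,1]$. The learner chooses uniformly among three actions with noiseless rewards:

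| Action | Reward | Next-state law |
|---|---|---|
| wait | $0$ | $(1-q)\nu_0+q\nu_1$ |
| trade | $\phi$ | $q\nu_0+(1-q)\nu_1$ |
| reset | $-1$ | $U$ |

Conditions B1–B3 hold with common constants, and the reset action gives B4–B6.

We first solve the AROE. For $b\in[b_0,b_1]$, put $V_b=\max\{(1-q)b,\ \phi+qb\}$. This function takes values in $[0,2/3]$. It equals $b$ on the support of $\nu_0$ and $0$ on that of $\nu_1$. Thus $R+PV_b$ solves (1), and $J^*=0$.

Conversely, let $Q$ be any solution and $V=\mathsf MQ$. Normalize so that $\nu_1(V)=0$, and put $b=\nu_0(V)$. Integrating $V\ge\max\{b,x\}$ against $\nu_0$ gives $b\ge b_0$. Integrating $V\ge\max\{0,\phi+b\}$ against $\nu_1$ gives $b\le b_1$. Finally, $V=\max\{V_b,U(V)-1\}$ forces $U(V)\le2/3$, so $V=V_b$.

There is thus a continuum of solutions modulo constants when $b_0<b_1$, a case covered by Theorems 1 and 2(a),(b). When $b_0=b_1=b$, the solution is unique up to a constant, and
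$$b=Q^*(\mathbf 0,\text{wait})-Q^*(\mathbf 1,\text{wait}),$$
where $\mathbf 0$ and $\mathbf 1$ are opposite corners of $S$. Any $\hat Q_t$ then yields an estimate of $b$ with error at most $\operatorname{sp}(\hat Q_t-Q^*)$.

Choose increasing positive integers $n_j$ with $\xi_{n_j}\le3^{-j-2}/j$. Put $p_j=2^{-j-2}/n_j$ for $j\ge1$, and $p_0=1-\sum_{j\ge1}p_j$. For independent fair bits $\theta_i$, define
$$b_j^-=\frac19+2\sum_{i=1}^j\theta_i3^{-i-2},\qquad b_j^+=b_j^-+3^{-j-2}.$$
These sequences converge monotonically to a common limit $b$. Let $\nu_0$ and $\nu_1$ be the mixtures, with weights $p_j$, of the uniform laws on $\{x\le b_j^-\}$ and $\{x\ge2/3+b_j^+\}$, respectively. Then $b_0=b_1=b$.

Flipping $\theta_j$ changes $b$ by $2\cdot3^{-j-2}$, but affects only mixture components with index at least $j$. The two trajectories can be coupled to agree for $n_j$ steps, except with probability at most $n_j\sum_{i\ge j}p_i\le2^{-j-1}$. Hence, over $\theta$ and the data,
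$$\mathsf P\big(\operatorname{sp}(\hat Q_{n_j}-Q^*)\ge j\xi_{n_j}\big)\ge\tfrac12\big(1-2^{-j-1}\big).$$
Apply the reverse Fatou lemma and fix $\theta$ as in (a). ∎

## V. Conclusion

A Lipschitz model and persistent exploration suffice to learn the vanishing-discount solution of the AROE, online and from one trajectory, on the class that the trajectory enters. This removes the contraction, coverage, and interpolation hypotheses of [9, Theorem 1]. With even coverage, the residual decreases at the optimal rate in every model, and so does the Q-function error in every regular model. Without regularity, convergence of the Q-function can be arbitrarily slow for any estimator.

These guarantees concern Algorithms 1 and 2, not the original iteration of [9]. They are also asymptotic: the time after which the leading constants apply depends on the model and may be very large. Sharp bounds for moderate sample sizes remain open.
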